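# A LEAST SQUARES PROOF OF REDUCIBILITY FOR CONVEX MINIMAX

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax problem that is convex in a variable from $R^n$ and upper semicontinuous in a variable from a compact space has no duality gap, and some optimal multiplier has at most $n+1$ support points. We derive this theorem, which contains the reducibility theorem of Hager and Presler, from one least squares problem. Helly's theorem, separation theorems and subgradients are not needed. We also give a short proof of their local convergence theorem for peak chasing, with its smoothness assumption read as joint continuity, after showing that its hypotheses permit only one peak.

**Key words.** minimax, duality, reducibility, least squares

**AMS(MOS) subject classifications.** 90C47, 90C34, 52A35

**1. Introduction.** Hager and Presler [8, Thm. 2.4] show that a convex minimax problem on a compact convex subset of $R^n$, with a compact index set and suitable continuity, has a dual solution that closes the gap and is supported on at most $n+1$ points. We regard this as their main theorem, and § 2 proves it along with its extension to unbounded sets [8, Cor. 2.5]. Their argument passes through an abstract duality theorem, subgradients, Carathéodory's theorem and uniform convergence of convex functions. Ours places a point in a horizontal hyperplane so as to minimize the sum of its squared distances to finitely many epigraphs. The horizontal components of the residuals cancel, and the vertical components are the multipliers. Section 3 treats the other principal result of their paper, the convergence theorem [8, Thm. 5.4], whose proof is only sketched there. Neither section relies on a lemma from [8].

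The statement in § 2 is classical in substance. It goes back to Bohnenblust, Karlin and Shapley [3], and versions appear in [4], [5], [9], [12, § 21] and [14]. The simplest earlier proof known to us combines Helly's theorem, as in [4] and [9], with the separation argument of [6]; it is compared with ours at the end of § 2. Distance functions are used to prove Helly's theorem in [10] and [11]. The closest precedent for our method is Roudneff's proof [13] of Tverberg's theorem (see [2, § 1.2]), from which we take the sum of squared distances and the summation of nearest point inequalities. What we add is the application to epigraphs, where a single inequality yields both the multipliers and their number.

**2. Convex minimax problems.** Let $X\subset R^n$ be nonempty and convex, let $Y$ be a nonempty set, and let $f:X\times Y\to R$ be convex in its first argument. Put

$$\Phi(x)=\sup_{y\in Y}f(x,y),\qquad v=\inf_{x\in X}\Phi(x).$$

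A *multiplier* is a family $\lambda=(\lambda_y)_{y\in Y}$ of nonnegative numbers with finite support and sum one. Its dual value is

$$\mathbf l(\lambda)=\inf_{x\in X}\sum_{y\in Y}\lambda_y f(x,y).$$

An average cannot exceed a maximum, so if $S$ is the support of $\lambda$, then

$$\mathbf l(\lambda)\le \inf_{x\in X}\max_{y\in S}f(x,y)\le v. \tag{2.1}$$

The problem is called *reducible* when the second inequality is an equality for some finite $S$. We first construct a multiplier that works at finitely many points of $X$.

LEMMA 2.1. *Let $F$ be a nonempty finite subset of $X$ and let $c<v$. There is a multiplier $\lambda$ with at most $n+1$ support points such that*

$$\sum_{y\in Y}\lambda_y f(u,y)\ge c\quad\text{for every }u\in F.$$

*Proof.* Subtracting $c$ from $f$, we may take $c=0<v$. For $y\in Y$, let $E_y\subset R^n\times R$ consist of the points lying on or vertically above the polytope $\operatorname{conv}\{(u,f(u,y)):u\in F\}$. This set is closed and convex, and

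$$C_y=\{x:(x,0)\in E_y\}$$

is compact. By convexity, any $x\in C_y$ lies in $X$ and satisfies $f(x,y)\le0$. Since $v>0$, the sets $C_y$ have no common point, and by compactness some finite subfamily has none. Choose such a subfamily with the fewest members. Denote its indices by $y_1,\dots,y_m$ and the corresponding sets by $C_i$ and $E_i$.

Consider the problem

$$\text{minimize }\Big\{\sum_{i=1}^m|e_i-(x,0)|^2:\ x\in R^n,\ e_1\in E_1,\dots,e_m\in E_m\Big\}, \tag{2.2}$$

where $|\cdot|$ is the Euclidean norm. The first $n$ coordinates are bounded on each $E_i$, so the sublevel sets are compact and a solution exists. At a solution, write

$$e_i-(x,0)=(q_i,s_i),\qquad d_i=|q_i|^2+s_i^2 .$$

The gradient with respect to $x$ vanishes, and the minimum is positive because the $C_i$ have no common point. Thus

$$\sum_i q_i=0,\qquad \sum_i d_i>0. \tag{2.3}$$

Moving $e_i$ toward another point $(u,t)$ of $E_i$ cannot lower the cost. Hence $q_i\cdot(u-x-q_i)+s_i(t-s_i)\ge0$, that is,

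$$q_i\cdot(u-x)+s_i\,t\ \ge\ d_i\quad\text{for every }(u,t)\in E_i. \tag{2.4}$$

Letting $t\to\infty$ in (2.4) shows that $s_i\ge0$. For $u\in F$, take $t=f(u,y_i)$ and sum over $i$. By (2.3),

$$\sum_i s_i f(u,y_i)\ge\sum_i d_i>0 .$$

Therefore the $s_i$ are not all zero, and $\lambda_{y_i}=s_i/\sum_j s_j$ defines a multiplier with the required inequality.

Finally, suppose that $m>n+1$. Then the vectors $(q_i,d_i)\in R^{n+1}$ satisfy a nontrivial relation $\sum_i a_i(q_i,d_i)=0$. After scaling and renumbering, $a_i\le a_m=1$ for every $i$, and (2.3) gives

$$\sum_{i<m}(1-a_i)q_i=0,\qquad \sum_{i<m}(1-a_i)d_i>0 .$$

By the minimality of $m$, some $u$ lies in $C_1\cap\dots\cap C_{m-1}$. Insert $(u,0)$ in (2.4), multiply by $1-a_i\ge 0$, and sum over $i<m$. The left side is zero and the right side is positive, a contradiction. □

THEOREM 2.2. *Let $X\subset R^n$ be nonempty and convex and let $Y$ be a nonempty compact topological space. Suppose that $f:X\times Y\to R$ is convex in $x$ for each $y$ and upper semicontinuous in $y$ for each $x$. Then there is a multiplier $\lambda^*$ with at most $n+1$ support points such that*

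$$\mathbf l(\lambda^*)=\inf_{x\in X}\Phi(x).$$

*This multiplier maximizes $\mathbf l$, and the problem is reducible. If, in addition, $X$ is compact and each $f(\cdot,y)$ is lower semicontinuous, then $\Phi$ has a minimizer $x^*\in X$, and $\mathbf l(\lambda^*)=\Phi(x^*)$.*

*Proof.* If $v=-\infty$, any multiplier with one support point will do, by (2.1). Otherwise, let $\Delta$ be the simplex of probability vectors $(\mu_0,\dots,\mu_n)$. For $x\in X$ and $c<v$, define

$$T(x,c)=\Big\{(\mu,y_0,\dots,y_n)\in\Delta\times Y^{n+1}:\ \sum_{i=0}^n\mu_i f(x,y_i)\ge c\Big\}.$$

Since the weights are nonnegative, the sum is upper semicontinuous on the compact space $\Delta\times Y^{n+1}$, so $T(x,c)$ is closed. Any finitely many of these sets intersect: apply Lemma 2.1 to the points $x$ involved and the largest $c$, adding zero weights if necessary. Hence all of them have a common point. After the weights of repeated $y_i$ are combined, this point is a multiplier $\lambda^*$ with $\mathbf l(\lambda^*)\ge v$. Equality, optimality and reducibility follow from (2.1).

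Under the additional assumptions, $\Phi$ is a supremum of lower semicontinuous functions, so it attains its minimum on the compact set $X$. □

Restricting $f$ to $X\times Y$ in [8, Thm. 2.4] or [8, Cor. 2.5] gives a function that satisfies our hypotheses, so both results follow in full. Taking $Y$ finite gives [8, Lemma 2.3].

Let us compare this with the proof by Helly's theorem. There one selects finitely many sublevel sets without a common point, reduces them to $n+1$ by Helly's theorem, obtains weights by separating two convex sets in the space of function values, and lets $c$ tend to $v$. We keep the first and last steps. The differences are as follows.

(i) The two theorems in the middle, each of which needs a proof of its own, are replaced by the first order conditions for (2.2) and one linear dependence. The dependence is used as in the usual proof of Carathéodory's theorem.

(ii) The existence of the weights, their signs and their number all come from (2.3) and (2.4), and the weights in Lemma 2.1 are explicit.

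(iii) Each $E_y$ is built from finitely many points of a graph. The dual assertion therefore needs no continuity in $x$, no closedness of $X$ and no extension of $f$ beyond $X$, and unbounded sets require no separate argument.

**3. Peak chasing.** Now let $X=R^n$ and drop the convexity in $x$. Fix $r>0$. For $S=(y_1,\dots,y_N)\in Y^N$ and an arbitrary $\lambda\in R^N$, the augmented Lagrangian of [8] can be written

$$\mathbf L(\lambda,S,x)=\min_{\rho\in R}\Big\{\rho+\frac1{4r}\sum_{i=1}^N\Big([\lambda_i+2r(f(x,y_i)-\rho)]_+^2-\lambda_i^2\Big)\Big\}, \tag{3.1}$$

where $[t]_+=\max\{t,0\}$. Put $\mathbf L(\lambda,S)=\inf_x\mathbf L(\lambda,S,x)$. One iteration of their algorithm takes $(\lambda_k,Y_k)$ to $(\lambda_{k+1},Y_{k+1})$ in two steps.

(a) Minimize $\mathbf L(\lambda_k,Y_k,\cdot)$. The components of $\lambda_{k+1}$ are the values of $[\,\cdot\,]_+$ in (3.1) at the minimizing $x$ and $\rho$.

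(b) Let $x_k$ minimize $\mathbf L(\lambda_{k+1},Y_k,\cdot)$. Form $Z_k$ by replacing each entry of $Y_k$ with the nearest local maximizer of $f(x_k,\cdot)$. Choose $Y_{k+1}$ to maximize $\mathbf L(\lambda_{k+1},\cdot)$ on the segment joining $Y_k$ and $Z_k$.

We use the following hypotheses from [8, Thm. 5.4].

I. The set $Y$ is compact and convex in a normed space, and every $f(x,\cdot)$ is concave. There are $x^*$, $\lambda^*$ and $Y^*=(y_1^*,\dots,y_N^*)$, with distinct entries, such that $\mathbf L(\lambda^*,Y^*)=\max_i f(x^*,y_i^*)=\Phi(x^*)$.

II. The problem of minimizing $\rho$ subject to $f(x,y_i^*)=\rho$, $1\le i\le N$, satisfies the second order sufficient conditions at $(x^*,\Phi(x^*))$, with independent constraint gradients. There is a compact neighborhood $U$ of $x^*$ in which $x^*$ is the only minimizer of $\mathbf L(\lambda^*,Y^*,\cdot)$, and $\mathbf L(\lambda,S)=\inf_{x\in U}\mathbf L(\lambda,S,x)$ for $(\lambda,S)$ near $(\lambda^*,Y^*)$. The functions $f$, $\nabla_xf$ and $\nabla_x^2f$ are jointly continuous for $x\in U$ and $y$ near each $y_i^*$.

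III. For $x$ near $x^*$, the function $f(x,\cdot)$ has locally unique maximizers $y_1(x),\dots,y_N(x)$, and $y_i(x)\to y_i^*$ as $x\to x^*$.

Some conventions implicit in [8] have been made explicit here. The norm gives meaning to "nearest." The set $U$ is the local neighborhood supplied by [8, Thm. 3.1], taken compact and within the region of smoothness, and the minimizers in (a) and (b) are taken in $U$. The statement in [8] mentions continuity only for the Hessian, but its proof uses continuous dependence of the minimizer on $S$, so we read it as including continuity of $f$ and $\nabla_xf$. The fourth hypothesis in [8], that the dual maximum is strict, will not be needed.

Define $g(y)=\inf_x f(x,y)$.

LEMMA 3.1. *Under* I *and* III, *we have $N=1$, $\lambda^*=1$ and $g(y^*)=\Phi(x^*)=v$, where $y^*=y_1^*$. For $x$ near $x^*$, the function $f(x,\cdot)$ has exactly one local maximizer $z(x)$. It is a global maximizer, and $z(x)\to z(x^*)=y^*$ as $x\to x^*$. Step* (a) *always produces the value $1$, and*

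$$\mathbf L(\lambda,y,x)=f(x,y)-\frac{(\lambda-1)^2}{4r}. \tag{3.2}$$

*Proof.* The local maximizers of a concave function on a convex set are global, and they form a convex set. If one is isolated, there are no others. Thus all $y_i(x)$ equal a single point $z(x)$, their limits coincide, and $N=1$. By I, $y^*$ maximizes $f(x^*,\cdot)$, so $y^*=z(x^*)$.

For $N=1$, the expression minimized in (3.1) is convex in $\rho$, with derivative $1-[\lambda+2r(f(x,y)-\rho)]_+$. The bracket therefore equals $1$ at the minimum, which gives the assertion about (a). Substitution gives (3.2). Lastly, by I,

$$\Phi(x^*)=g(y^*)-\frac{(\lambda^*-1)^2}{4r}\le g(y^*)\le v\le\Phi(x^*),$$

so equality holds throughout. □

The algorithm is thus a line search for $g$ on the segment from $y_k$ to $z(x_k)$. The estimate (3.5) below is the familiar recursion for the conditional gradient method [7]; Bach [1] derives it for minimax problems with bilinear coupling.

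THEOREM 3.2. *Let $r>0$ and assume* I–III. *If $(\lambda_0,Y_0)$ is close enough to $(\lambda^*,Y^*)$, then the iterations, with minimizers taken in $U$, are well defined, $\lambda_k=\lambda^*$ for $k\ge1$, $Y_k\to Y^*$ and $x_k\to x^*$. Moreover, $v-\mathbf L(\lambda_k,Y_k)=O(1/k)$.*

*Proof.* By Lemma 3.1, $Y_k$ is a single point $y_k$, $\lambda_k=1$ for $k\ge1$, and $x_k$ minimizes $f(\cdot,y_k)$. Since $x^*$ minimizes $f(\cdot,y^*)$, we have $\nabla_xf(x^*,y^*)=0$. The second order condition in II then says that $\nabla_x^2f(x^*,y^*)$ is positive definite.

Choose a closed ball $B\subset U$ centered at $x^*$, a closed convex neighborhood $V$ of $y^*$ in $Y$, and constants $\sigma,M>0$ such that

$$\nabla_x^2f\ge2\sigma I\quad\text{and}\quad|\nabla_xf|\le M\quad\text{on }B\times V.$$

The point $x^*$ is the only minimizer of $f(\cdot,y^*)$ on the compact set $U$. By continuity and II, we can shrink $V$ so that, for $y\in V$, every minimizer of $f(\cdot,y)$ on $U$ lies in $B$ and has value $g(y)$. In particular, $g$ is continuous on $V$.

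Suppose that $y_k\in V$, and put $\varepsilon_k=v-g(y_k)$. Strong convexity gives

$$f(x,y_k)\ge v-\varepsilon_k+\sigma|x-x_k|^2\quad\text{for }x\in B, \tag{3.3}$$

and taking $x=x^*$ yields

$$v\ge f(x^*,y_k)\ge v-\varepsilon_k+\sigma|x^*-x_k|^2. \tag{3.4}$$

Let $C=M^2/(2\sigma)$. By (3.4) and Lemma 3.1, there is a $\delta\in(0,C]$, independent of $k$, such that $\varepsilon_k\le\delta$ implies that $z_k=z(x_k)$ is defined and lies in $V$. The search segment then lies in $V$, so $y_{k+1}$ exists, $y_{k+1}\in V$ and $\varepsilon_{k+1}\le\varepsilon_k$. For $y_0$ near $y^*$, it follows by induction that $y_k,z_k\in V$ and $0\le\varepsilon_k\le\delta$ for all $k$.

Let $x\in B$, $\tau=|x-x_k|$ and $0\le\alpha\le\frac12$. Since $f(x_k,z_k)=\Phi(x_k)\ge v$, we have $f(x,z_k)\ge v-M\tau$. Concavity and (3.3) give

$$\begin{aligned} f(x,(1-\alpha)y_k+\alpha z_k)&\ge v-(1-\alpha)\varepsilon_k+\tfrac12\sigma\tau^2-\alpha M\tau\\ &\ge v-(1-\alpha)\varepsilon_k-C\alpha^2 .\end{aligned}$$

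Minimizing over $x\in B$ and using the choice of $y_{k+1}$, we obtain

$$\varepsilon_{k+1}\le(1-\alpha)\varepsilon_k+C\alpha^2. \tag{3.5}$$

With $\alpha=\varepsilon_k/(2C)$, this reads $\varepsilon_{k+1}\le\varepsilon_k-\varepsilon_k^2/(4C)$. So $1/\varepsilon_k$ grows by at least $1/(4C)$ at each step as long as the errors are positive, and $\varepsilon_k\le4C/k$.

By (3.4), $x_k\to x^*$ and $f(x^*,y_k)\to v$. Every limit point of the $y_k$ in the compact set $V$ therefore maximizes $f(x^*,\cdot)$ and equals $y^*$. Hence $y_k\to y^*$. □

This proof needs neither the multiplier estimates nor the ascent results [8, Thm. 5.2 and Lemma 5.3] behind the original sketch, and the penalty $r$ need not be large. It does use concavity on all of $Y$, as assumed in [8, Thm. 5.4]. We make no claim about the different situation of several peaks with concavity only near each peak.
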